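\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{cor}{Corollary}
\newcommand{\eps}{\varepsilon}

\title{A Dichotomy and SETH-Tight Bounds for\\ Checking Partial Total Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that checking partial total positivity is co-NP-complete even for $n$-by-$n$ partial matrices in which only the diagonal is unspecified. Under the Strong Exponential Time Hypothesis (SETH), this case requires time $2^{(1-o(1))n}$, so the known branching algorithm has the optimal base. Under the Exponential Time Hypothesis, no superlogarithmic bound on the number of unspecified entries allows polynomial time. We also classify all classes of patterns closed under deleting rows and columns: the problem is either solvable in polynomial time, or it is co-NP-complete and obeys the same SETH lower bound. These results hold for strict and weak sign regularity with any polynomial-time computable signature, including total nonnegativity.
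\end{abstract}

\section{Background}

Let $(e_i)$ be a sequence of signs $\pm1$, called a \textit{signature}. A matrix is \textit{strictly sign regular} (SSR) with this signature if, for each $p$, every minor of order $p$ has sign $e_p$. It is \textit{weakly sign regular} (WSR) if these minors are also allowed to vanish. The signature $(1,1,\dots)$ gives the \textit{totally positive} (TP) and \textit{totally nonnegative} (TN) matrices. In a \textit{partial matrix}, each entry is either specified or unspecified, and the arrangement of the two kinds is its \textit{pattern}. Imposing the sign conditions only on the fully specified minors defines \textit{partial} SSR, WSR, TP and TN. These are the basic necessary conditions in the corresponding completion problems; see \cite{CJ22}.

Carter and Johnson \cite{CJ21} proved that checking partial SSR or partial WSR is co-NP-complete. They also checked partial TP in $O(2^xn^3)$ arithmetic operations when $x$ entries are unspecified, which is polynomial for $x=O(\log n)$. We know of no later strengthening of their hardness theorem. Their reduction is from \textsc{balanced biclique}, so its difficulty lies in finding a large specified square submatrix. It says nothing about patterns for which that is easy, such as the \textit{diagonal pattern}, the square pattern whose unspecified entries are exactly those on the main diagonal. It also does not determine whether $2^x$ can be improved. For the diagonal pattern, the specified minors are those with disjoint row and column sets. The corresponding question for principal minors was shown to be co-NP-complete by Coxson \cite{Cox94}.

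Section~\ref{conventional} collects two tools for conventional matrices. In Section~\ref{encoding}, we construct matrices whose largest specified minors test a system of polynomial equations, while all smaller minors have the correct sign. In Section~\ref{main}, we use them to prove the main theorem. The diagonal pattern alone is co-NP-complete, the base $2$ is optimal for it under SETH, and the range $x=O(\log n)$ cannot be enlarged under the Exponential Time Hypothesis (ETH).

Section~\ref{algs} gives matching upper bounds and the dichotomy. Among classes of patterns closed under deleting rows and columns, the hard ones are those containing all diagonal or all antidiagonal patterns.

Throughout, entries are rational and written in binary, and $L$ is the length of the input. The signature is fixed, and we assume that $e_i$ can be computed in time polynomial in $i$. We write $[n]=\{1,\dots,n\}$, and $M[I,J]$ is the submatrix with rows $I$ and columns $J$ in their natural order.

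\section{SSR and WSR in Polynomial Time}
\label{conventional}

It is convenient to compute with infinitesimals. Order the monomials $\theta^a\eps^b\delta^c\tau^d$ lexicographically by $(d,c,b,a)$. The \textit{sign} of a nonzero polynomial or formal power series in these four variables is the sign of the coefficient of its least monomial. Signs are multiplicative. A standard substitution returns us to the integers.

\begin{lemma}
\label{specialize}
Given a matrix over $\mathbb Q[\theta,\eps,\delta,\tau]$, with exponents written in unary, one can compute in polynomial time an integer matrix of the same size in which every minor has the same sign (positive, negative or zero).
\end{lemma}

\begin{proof}
Clear denominators by a positive factor, and let $n$ be the larger dimension. Choose an integer $E$ exceeding $n$ times the largest total degree of an entry. Choose an integer $H\ge1$ bounding the sum of the absolute values of the coefficients of each entry. Every minor has degree less than $E$, and its coefficients have absolute sum less than $U=n!H^n+1$.

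Substitute $(U^{-1},U^{-E},U^{-E^2},U^{-E^3})$ for $(\theta,\eps,\delta,\tau)$. The monomials of a minor become distinct powers of $U^{-1}$, in the same order. The least one has a nonzero integer coefficient, so it outweighs all the others together. Clear denominators again. All numbers used have polynomially many bits.
\end{proof}

We recall the sign regular form of Fekete's criterion \cite{Kar68}; see also \cite[Theorem 2.1]{CY23}.

\begin{fact}
Suppose that, for each $p\le\rho$, every minor of order $p$ with consecutive rows and consecutive columns has sign $e_p$. Then, for each $p\le \rho$, every minor of order $p$ has sign $e_p$.
\end{fact}

The next lemma combines this with the Gaussian smoothing of Gantmacher and Krein \cite{GK02}. It is needed only for the upper bounds.

\begin{lemma}
\label{test}
A conventional matrix can be checked for SSR, and for WSR, in polynomial time.
\end{lemma}

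\begin{proof}
For SSR, the Fact leaves polynomially many determinants to compute. For WSR, let $M$ be $m$-by-$n$ of rank $\rho$, and put $G_n=(\theta^{(i-j)^2})_{i,j\in[n]}$. Every minor of $G_n$ is positive, since by the rearrangement inequality its diagonal term is the unique term of least degree. Let $M'=G_mMG_n$.

If $M$ is WSR, the Cauchy--Binet formula shows that every minor of $M'$ of order $p\le\rho$ has sign $e_p$. Conversely, this property implies that $M$ is WSR, because the constant term of a minor of $M'$ is the corresponding minor of $M$. The property can be checked by Lemma~\ref{specialize} and the Fact.
\end{proof}

\section{Encoding Equations in Minors}
\label{encoding}

For an $r$-by-$r$ matrix $K$, a vector $Z=(Z_1,\dots,Z_r)$ and $d\ge1$, define the sum over walks
\[
W_d(K,Z)=\sum_{j_1,\dots,j_d\in[r]}Z_{j_1}K_{j_1j_2}Z_{j_2}\cdots K_{j_{d-1}j_d}Z_{j_d}.
\]
Each term has $2d-1$ factors, so reversing the walks gives
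\begin{equation}
\label{reverse}
W_d(-K^{\mathsf T},-Z)=-W_d(K,Z).
\end{equation}
Given integers $\alpha_1<\dots<\alpha_r$, let $C$ be the skew-symmetric matrix with
\[
C_{jl}=\frac1{\alpha_l-\alpha_j}\quad(j\ne l),\qquad C_{jj}=0.
\]

Raising the last exponent of a Vandermonde determinant by one multiplies it by the sum of the nodes. This link with subset sums is familiar from hardness proofs for vanishing minors \cite{Kha95,Eri99,CFGK03}. We deform a confluent Vandermonde matrix so that the same ratio produces the nonlinear expressions $W_d$, without losing positivity.

\begin{lemma}
\label{factor}
Suppose we are given a partition of $[n]$ into consecutive intervals $B_1,\dots,B_r$, integers $0<h_j<|B_j|$ with sum $k$, integers $\alpha_1<\dots<\alpha_r$, rational weights $w_1,\dots,w_n$ that increase strictly on each $B_j$, and an $r$-by-$r$ integer matrix $A$. In polynomial time one can compute an $n$-by-$(k+1)$ matrix $X$ over $\mathbb Q[\theta,\eps,\delta]$, with exponents in unary, having the following properties.
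\begin{enumerate}
\item[(a)] If $1\le |I|=p\le k$, then $\det X[I,[p]]$ is positive.
\item[(b)] If $|I|=k$, then
\[
g_X(I)=\frac{\det X[I,[k-1]\cup\{k+1\}]}{\det X[I,[k]]}
\]
is a formal power series with constant term $\sum_j|I\cap B_j|\alpha_j$.
\item[(c)] If $|I\cap B_j|=h_j$ for all $j$, and $Z_j=\sum_{s\in I\cap B_j}w_s$, then
\[
g_X(I)\equiv\sum_jh_j\alpha_j+\sum_{d\ge1}\eps^dW_d(C+\theta A,Z)\pmod\delta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction:} Put $P_0(t)=\prod_j(t-\alpha_j)^{h_j}$ and $\pi_j=\prod_{l\ne j}(\alpha_j-\alpha_l)^{h_l}$. Define linear functionals $\lambda_{j,i}$ on polynomials in $t$ by the Laurent expansions
\[
\frac{P(t)}{P_0(t)}=\sum_{i\ge0}\lambda_{j,i}(P)\,(t-\alpha_j)^{i-h_j}.
\]
The function $\pi_j(t-\alpha_j)^{h_j}/P_0(t)$ takes the value $1$ at $\alpha_j$. Hence $\pi_j\lambda_{j,i}(P)$ equals $P^{(i)}(\alpha_j)/i!$ plus a linear combination of lower derivatives of $P$ at $\alpha_j$. Set
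\[
\phi_{j,i}=\pi_j\lambda_{j,i}\quad(i\ne h_j),\qquad
\phi_{j,h_j}=\pi_j\Big(\lambda_{j,h_j}-\theta\sum_lA_{jl}\lambda_{l,h_l-1}\Big).
\]
Let $m_{j,i}=\delta^i$ for $i<h_j$ and $m_{j,i}=\eps\delta^{i-1}$ for $i\ge h_j$. For $s\in B_j$, row $s$ of $X$ lists the values at $1,t,\dots,t^k$ of the functional
\[
\xi_s=\sum_{i=0}^{|B_j|-1}m_{j,i}\,w_s^i\,\phi_{j,i}.
\]
Only the first $n$ terms of each Laurent expansion are used, and the entries have degree at most $n$. Thus $X$ can be computed in polynomial time.

\textbf{Property (a):} Put $I_j=I\cap B_j$ and $p_j=|I_j|$. The minors with row set $I$ are the values of $\bigwedge_{s\in I}\xi_s$ on tuples of powers of $t$. Within one interval,
\begin{equation}
\label{wedge}
\bigwedge_{s\in I_j}\xi_s=\sum_{E}\det(w_s^i)_{s\in I_j,\,i\in E}\ \prod_{i\in E}m_{j,i}\ \bigwedge_{i\in E}\phi_{j,i},
\end{equation}
where $E$ runs over the $p_j$-element subsets of $\{0,\dots,|B_j|-1\}$. For $E=\{0,\dots,p_j-1\}$, the coefficient is a positive Vandermonde determinant times a monomial. This monomial divides those of all other terms, since $m_{j,i}$ divides $m_{j,i+1}$. Let $\omega_j$ be \eqref{wedge} divided by this coefficient, with $\omega_j=1$ if $p_j=0$, and let $\omega=\omega_1\wedge\dots\wedge\omega_r$. Using $\omega$ in place of $\bigwedge_{s\in I}\xi_s$ changes neither the signs nor the ratios of the minors, and the values of $\omega$ are still polynomials.

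At $\theta=\eps=\delta=0$, only the term $E=\{0,\dots,p_j-1\}$ of $\omega_j$ survives. By the triangular relation above, $\omega$ becomes the exterior product of the functionals $P\mapsto P^{(i)}(\alpha_j)/i!$ for $i<p_j$. The constant term of $\omega(1,t,\dots,t^{p-1})$ is therefore the confluent Vandermonde determinant
\[
\prod_{j<l}(\alpha_l-\alpha_j)^{p_jp_l}>0.
\]

\textbf{Property (b):} After this normalization the denominator of $g_X(I)$ has a nonzero constant term, so $g_X(I)$ is a power series. We evaluate it by Cramer's rule. If $k$ functionals are independent on the span of $1,\dots,t^{k-1}$, they annihilate a unique monic polynomial of degree $k$. The ratio of determinants in (b), formed from these functionals, is the negative of its coefficient of $t^{k-1}$. At $\theta=\eps=\delta=0$ this polynomial is $\prod_j(t-\alpha_j)^{p_j}$, which proves (b).

\textbf{Property (c):} Now $p_j=h_j$. Modulo $\delta$, only the sets $\{0,\dots,h_j-1\}$ and $\{0,\dots,h_j-2,h_j\}$ contribute to $\omega_j$. The ratio of their determinants in \eqref{wedge} is the sum of the nodes, $Z_j$. So
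\[
\omega_j\equiv\phi_{j,0}\wedge\dots\wedge\phi_{j,h_j-2}\wedge(\phi_{j,h_j-1}+\eps Z_j\phi_{j,h_j})\pmod\delta.
\]
We seek the monic polynomial annihilated by these $k$ functionals in the form
\[
P(t)=P_0(t)\Big(1-\sum_l\frac{y_l}{t-\alpha_l}\Big).
\]
For such a polynomial, $\lambda_{j,i}(P)=0$ when $i\le h_j-2$, while
\[
\lambda_{j,h_j-1}(P)=-y_j,\qquad \lambda_{j,h_j}(P)=1+\sum_lC_{jl}y_l.
\]
The remaining conditions are thus
\[
y_j=\eps Z_j\Big(1+\sum_l(C+\theta A)_{jl}\,y_l\Big),\qquad j\in[r].
\]
Iterating gives a power series solution with $\sum_jy_j=\sum_{d\ge1}\eps^dW_d(C+\theta A,Z)$. The coefficient of $t^{k-1}$ in $P$ is $-\sum_jh_j\alpha_j-\sum_jy_j$, and (c) follows.
\end{proof}

We next use one such matrix for the rows and another for the columns. When the row and column sets are complementary, identity \eqref{reverse} lets the two produce opposite values. Their product then tests equations by means of a single sign.

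An \textit{equation system} consists of positive integers $r,h,q$, integers $w_1<\dots<w_{2rh}$ and $c_1,\dots,c_r$, an $r$-by-$r$ integer matrix $A$, and polynomials $T_1,\dots,T_q\in\mathbb Q[\theta]$ of degree less than $q$. Cut $[2rh]$ into consecutive intervals $B_1,\dots,B_r$ of length $2h$, and define $C$ from the nodes $\alpha_j=(h+1)^j$. For $S\subseteq[2rh]$, write
\[
\bar S=[2rh]\setminus S,\qquad Z_j(S)=c_j+\sum_{s\in S\cap B_j}w_s.
\]
Call $S$ \textit{balanced} if $|S\cap B_j|=h$ for all $j$. A \textit{solution} is a balanced set $S$ with
\[
W_d(C+\theta A,Z(S))=T_d\qquad\text{for }d=1,\dots,q.
\]

\begin{lemma}
\label{matrix}
Given an equation system and $n\ge2rh$, put $R=[n]\setminus[2rh]$ and $k=n-rh$. In time polynomial in $n$ and the length of the system, one can compute an $n$-by-$n$ integer matrix $M$ such that:
\begin{enumerate}
\item[(a)] every minor of order $p<k$ has sign $e_p$;
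\item[(b)] for $S\subseteq[2rh]$ with $|S|=rh$, the minor $\det M[S\cup R,\bar S\cup R]$ has sign $-e_k$ if $S$ is a solution, and sign $e_k$ otherwise.
\end{enumerate}
If the first $2rh$ diagonal entries are made unspecified, every specified minor is of one of these two kinds.
\end{lemma}

\begin{proof}
\textbf{The two factors:} We apply Lemma~\ref{factor} twice. Both times, $R$ is appended to the last interval, $h_j=h$ for $j<r$, and $h_r=h+|R|$. Extend the weights to $R$ by consecutive larger integers. Write $I=S\cup R$ and $J=\bar S\cup R$.

For balanced $S$, both $I$ and $J$ have $h_j$ elements in the $j$th interval. The weight of $I$ in that interval is $Z_j(S)$ plus a constant independent of $S$, and the weight of $J$ there is $-Z_j(S)$ plus such a constant. Either constant can be removed by adding one rational number to all weights of the interval, which keeps them increasing. Let $X$ come from the matrix $A$ and weights shifted so that $I$ has weights $Z_j(S)$. Let $Y$ come from $-A^{\mathsf T}$ and weights shifted so that $J$ has weights $-Z_j(S)$.

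\textbf{The test:} Put $g_0=\sum_jh_j\alpha_j$ and $T=\sum_{d=1}^q\eps^dT_d$. For $|S|=rh$, define
\[
Q(S)=-\big(g_X(I)-g_0-T\big)\big(g_Y(J)-g_0+T\big)-\eps^{2q+1}.
\]
We claim that $Q(S)$ is negative if $S$ is a solution and positive otherwise.

Suppose $S$ is not balanced. The two bracketed factors have constant terms $\rho$ and $-\rho$, where $\rho=\sum_j(|S\cap B_j|-h)(h+1)^j$. If $j$ is the first index with $|S\cap B_j|\ne h$, then $(h+1)^{j+1}$ does not divide $\rho$. So $Q(S)$ has constant term $\rho^2>0$.

Suppose $S$ is balanced, and let $\Phi=\sum_{d\ge1}\eps^dW_d(C+\theta A,Z(S))$. Since $C-\theta A^{\mathsf T}=-(C+\theta A)^{\mathsf T}$, Lemma~\ref{factor}(c) and \eqref{reverse} give $g_X(I)\equiv g_0+\Phi$ and $g_Y(J)\equiv g_0-\Phi$ modulo $\delta$. Hence
\[
Q(S)\equiv(\Phi-T)^2-\eps^{2q+1}\pmod\delta.
\]
If $S$ is a solution, the square is divisible by $\eps^{2q+2}$, and $Q(S)$ is negative. Otherwise, let $d\le q$ index the first equation that fails. The lowest power of $\eps$ on the right is then $\eps^{2d}$, and its coefficient is the square of a nonzero polynomial in $\theta$. So $Q(S)$ is positive, as claimed.

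\textbf{The matrix:} Form $X'$ from $X$ by subtracting $g_0+T$ times column $k$ from column $k+1$. Form $Y'$ from $Y$ in the same way, using $g_0-T$. With $e_0=1$ and $\sigma_p=e_{p-1}e_p$, put
\[
\Lambda=\operatorname{diag}\big(\sigma_1\tau,\ \sigma_2\tau^2,\ \dots,\ \sigma_{k-1}\tau^{k-1},\ -\sigma_k\eps^{2q+1}\tau^k,\ -\sigma_k\tau^k\big),\qquad
M'=X'\Lambda (Y')^{\mathsf T}.
\]
For any $p$-element sets $I$ and $J$, the Cauchy--Binet formula reads
\[
\det M'[I,J]=\sum_{E\subseteq[k+1],\ |E|=p}\det X'[I,E]\,\det Y'[J,E]\prod_{i\in E}\Lambda_{ii}.
\]
If $p<k$, the lowest power of $\tau$ comes from $E=[p]$ alone. By Lemma~\ref{factor}(a), its coefficient has sign $\sigma_1\cdots\sigma_p=e_p$. If $I=S\cup R$ and $J=\bar S\cup R$ with $|S|=rh$, the lowest power comes from $E=[k]$ and $E=[k-1]\cup\{k+1\}$. Its coefficient is
\[
e_k\,\det X[I,[k]]\,\det Y[J,[k]]\;Q(S).
\]
Thus $M'$ has the required signs, and Lemma~\ref{specialize} supplies $M$.

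For the last assertion, a specified minor with rows $I$ and columns $J$ has $I\cap J\subseteq R$. Then $|I|+|J|\le n+|R|=2k$, with equality only when $I\cup J=[n]$ and $I\cap J=R$.
\end{proof}

\section{Partial TP is Hard for the Diagonal Pattern}
\label{main}

A $q$-CNF formula has at most $q$ literals in each clause, and we write $v$ for its number of variables. ETH asserts that, for some $\gamma>0$, \textsc{3-sat} cannot be solved in time $O(2^{\gamma v})$. SETH asserts that, for every $\gamma>0$, there is a $q$ such that $q$-\textsc{sat} cannot be solved in time $O(2^{(1-\gamma)v})$ \cite{IP01}. We use the sparsification lemma of Impagliazzo, Paturi and Zane \cite{IPZ01} in the following form.

\begin{fact}
For every $q$ and $\beta>0$ there is a constant $D$ with this property. In time $2^{\beta v}v^{O(1)}$, a $q$-CNF formula on $v$ variables can be converted into at most $2^{\beta v}$ $q$-CNF formulas on $v$ variables, in each of which every variable occurs in at most $D$ clauses. The original formula is satisfiable if and only if one of the new formulas is.
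\end{fact}

The lemma is often stated with $O(v)$ clauses. The form above follows by applying that version with $\beta/2$ and branching on the variables with more than $D$ occurrences, of which there are at most $\beta v/2$ when $D$ is large.

To keep the base $2$, we must spend only $1+o(1)$ rows per variable. We do so by packing many variables into each of a few integers, and listing all acceptable values of a polynomial in those integers. Williams \cite{Wil18} used this idea for orthogonal vectors, and Chen \cite{Che20} developed a version based on the Chinese Remainder Theorem. Our balancing step adapts a device of Knuth \cite{Knu86}.

We treat a slightly larger family of patterns. For $n\ge\nu u$, cut $[\nu u]$ into $\nu$ consecutive \textit{runs} of length $u$. In the $n$-by-$n$ pattern $\Pi(n,\nu,u)$, the entry $(s,s')$ is unspecified exactly when $s$ and $s'$ lie in the same run and $s\ge s'$. Thus $\Pi(n,n,1)$ is the diagonal pattern.

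Let $\mu$ denote the largest order of a square subpattern with exactly one unspecified entry in each row and column. The pattern $\Pi(n,\nu,u)$ has $\mu\le\nu$. Indeed, if $(s_1,s_1')$ and $(s_2,s_2')$ are unspecified entries from one run and $s_1<s_2$, then $(s_2,s_1')$ is unspecified as well.

\begin{lemma}
\label{sat}
Fix $q$ and $D$. Let $F$ be a $q$-CNF formula on $v$ variables, each occurring in at most $D$ clauses. Let $\ell$ be an integer with $1\le\ell\le v^{1/5}$, and put $u=2^\ell-1$. In polynomial time one can find an integer $\nu$, with $v\le\nu\ell\le v+O(v^{4/5})$, for which the following holds. Given any $n\ge\nu u$, one can list in time $2^{o(v)}n^{O(1)}$ at most $2^{o(v)}$ integer partial matrices, each with pattern $\Pi(n,\nu,u)$ and length $n^{O(1)}$, such that:
\begin{enumerate}
\item[(a)] if $F$ is unsatisfiable, all of them are partial SSR;
\item[(b)] if $F$ is satisfiable, at least one of them is not partial WSR.
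\end{enumerate}
The implied constants depend only on $q$, $D$ and the signature.
\end{lemma}

\begin{proof}
We may assume that each clause is nonempty and that its literals involve distinct variables.

\textbf{Groups:} Greedily color the variables with $qD+1$ colors so that variables in a common clause get different colors. Let $b=\lceil v^{4/5}/\ell\rceil$. Cut each color class into \textit{groups} of $2b\ell$ variables, filling its last group with new unused variables. The number of groups is
\[
r\le\frac{v}{2b\ell}+qD+1=O(v^{1/5}).
\]
Cut each group into $2b$ \textit{packets} of $\ell$ variables. Put $\nu=2br$ and $h=bu$, so that $\nu\ell$ is in the stated range and $2rh=\nu u$. Match the packets of group $j$ with the $2b$ runs that make up $B_j$.

\textbf{Clauses:} A clause shares a group with at most $2b\ell qD$ other clauses. We can therefore greedily partition the clauses into $O(v^{4/5})$ \textit{families}, so that the clauses of a family have equal length and meet pairwise disjoint sets of groups. Each family has at most $r$ clauses. Label the families by the smallest primes exceeding $r$, using a different prime for each. Let $N$ be the product of these primes, and let $N_d$ be the product of those whose clauses have length $d$. Then $\log N=O(v^{4/5}\log v)$.

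By the Chinese Remainder Theorem, we can choose an $r$-by-$r$ matrix $A$ and, for each $j$, an affine form $f_j$ in the variables of group $j$, as follows. All entries and coefficients are integers in $[0,N)$, and modulo each label $p$:
\begin{itemize}
\item $A_{jl}\equiv1$ if, in some clause of family $p$, a literal from group $j$ is immediately followed by a literal from group $l$; otherwise $A_{jl}\equiv0$.
\item $f_j\equiv1-y$ if some clause of family $p$ contains a literal $y$ from group $j$; otherwise $f_j\equiv0$. Here a literal is identified with its truth value, $0$ or $1$.
\end{itemize}
Modulo $p$, the matrix $A$ is the adjacency matrix of vertex-disjoint directed paths, one for each clause of the family, and $f_j$ vanishes off these paths. Let $z$ be an assignment, and let $Z$ be an integer vector with $Z_j\equiv f_j(z)\pmod N$ for all $j$. If the clauses of family $p$ have length $d$, then $W_d(A,Z)$ is congruent modulo $p$ to the number of them that $z$ violates. That number is less than $p$, so
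\begin{equation}
\label{divisible}
z\text{ satisfies }F\iff N_d\text{ divides }W_d(A,Z)\text{ for }d=1,\dots,q.
\end{equation}

\textbf{Balancing:} A \textit{code} for a packet is a bijection from its $2^\ell$ assignments to $\{0,\dots,u\}$. Given a code for every packet, define $S(z)\subseteq[2rh]$ by taking the first $i$ elements of each run, where $i$ is the value of the corresponding packet under $z$. The sets $S(z)$ are exactly the sets $S$ for which rows $S\cup R$ and columns $\bar S\cup R$ are fully specified in $\Pi(n,\nu,u)$.

For each group, start with the binary code on every packet. Reverse these codes one after another, where reversal replaces each value $i$ by $u-i$ and is carried out by $\binom{u+1}2$ interchanges of consecutive values. This gives a list of $2b\binom{u+1}2+1$ choices of codes for the group. For fixed $z$, the number $|S(z)\cap B_j|$ changes by at most one at each step, and its first and last values sum to $2h$. It therefore equals $h$ somewhere on the list.

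Call a choice of one item from each group's list an \textit{encoding}. There are $2^{O(r(\ell+\log v))}=2^{o(v)}$ encodings, and for every $z$ at least one of them makes $S(z)$ balanced.

\textbf{Weights:} Fix an encoding. The form $f_j$ is a constant plus a sum, over the packets of group $j$, of a function $\psi(i)$ of the packet's value. If $s$ is the $i$th element of that packet's run, choose an integer $w_s$ with
\[
w_s\equiv\psi(i)-\psi(i-1)\pmod N,\qquad sN\le w_s<(s+1)N.
\]
The weights increase strictly. Their sums telescope modulo $N$, so suitable $c_j\in[0,N)$ give $Z_j(S(z))\equiv f_j(z)\pmod N$ for all $z$. Moreover, $0\le Z_j(S)\le Z^*=(2rh+1)^2N$ for every $S$.

\textbf{Targets:} Let $\Delta=\prod_{j<l}(\alpha_l-\alpha_j)$, where $\alpha_j=(h+1)^j$. The matrix $\Delta C$ is integral, and $|C_{jl}|+|A_{jl}|\le N$. For $d\le q$, it follows that $\Delta^qW_d(C+\theta A,Z(S))$ is an integer polynomial of degree less than $d$ whose coefficients have absolute value at most
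\[
H=(r\Delta NZ^*)^q.
\]
Since $\log(h+1)=O(v^{1/5})$, we have $\log\Delta\le r^3\log(h+1)=O(v^{4/5})$. Hence $\log H=O(v^{4/5}\log v)$.

Call $(T_1,\dots,T_q)$ \textit{admissible} if, for each $d$:
\begin{itemize}
\item $\Delta^qT_d$ is an integer polynomial of degree less than $d$ with coefficients in $[-H,H]$;
\item the coefficient of $\theta^{d-1}$ in $T_d$ is an integer multiple of $N_d$.
\end{itemize}
These tuples can be listed by examining at most $(2H+1)^{q^2}=2^{o(v)}$ candidates. The coefficient of $\theta^{d-1}$ in $W_d(C+\theta A,Z)$ is $W_d(A,Z)$. By \eqref{divisible}, an assignment $z$ satisfies $F$ exactly when the tuple $\big(W_d(C+\theta A,Z(S(z)))\big)_{d\le q}$ is admissible.

\textbf{The list:} An encoding and an admissible tuple together determine an equation system. For each such pair, compute the matrix of Lemma~\ref{matrix} and erase entries to obtain the pattern $\Pi(n,\nu,u)$. The bounds on time and length hold because $n\ge\nu u\ge v$.

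If $z$ satisfies $F$, then $S(z)$ is a solution of one of these systems. It gives a specified minor of order $k$ and sign $-e_k$. If $F$ is unsatisfiable, no set $S(z)$ is a solution of any of them. The erased entries include the first $2rh$ diagonal entries, so Lemma~\ref{matrix} shows that every specified minor is then nonzero and has the correct sign.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{hard}
For every polynomial-time computable signature, the following hold both for checking partial SSR and for checking partial WSR.
\begin{enumerate}
\item[(a)] The problem is co-NP-complete for partial matrices with the diagonal pattern.
\item[(b)] Under SETH, there is no $\gamma>0$ for which it can be solved in time $2^{(1-\gamma)n}L^{O(1)}$ on $n$-by-$n$ partial matrices with the diagonal pattern.
\item[(c)] Under ETH, if $x(n)/\log n\to\infty$, it cannot be solved in polynomial time on $n$-by-$n$ partial matrices with at most $x(n)$ unspecified entries, all on the diagonal.
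\item[(d)] Under SETH, there is no $\gamma>0$ for which it can be solved in time $n^{(1-\gamma)\mu}L^{O(1)}$ on all $n$-by-$n$ partial matrices.
\end{enumerate}
The hardness statements remain true if the input is promised to be either partial SSR or not partial WSR.
\end{theorem}

\begin{proof}
\textbf{Part (a):} The row and column sets of an offending minor certify a negative answer, which gives membership in co-NP.

For hardness, take an instance of the NP-complete problem \textsc{subset sum} \cite{GJ79}, with positive integers $a_1,\dots,a_h$ and target $0\le a_0<U$, where $U=1+a_1+\dots+a_h$. Form the equation system with $r=q=1$, $A=0$, $c_1=0$ and
\[
w_{2i-1}=3^iU,\qquad w_{2i}=3^iU+a_i,\qquad T_1=a_0+U\sum_{i=1}^h3^i.
\]
Its one equation is $\sum_{s\in S}w_s=T_1$. Compare remainders modulo $U$, and then the ternary digits of the quotients. The equation holds exactly when $S$ contains one element of each pair $\{2i-1,2i\}$ and $\sum_{2i\in S}a_i=a_0$. Such a set is balanced. Apply Lemma~\ref{matrix} with $n=2h$ and erase the diagonal. The result is not partial WSR if some subset has sum $a_0$, and is partial SSR otherwise.

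\textbf{Part (b):} Suppose there is such an algorithm, with $0<\gamma<1$. Given a $q$-CNF formula, sparsify it with $\beta=\gamma/2$. To each resulting formula apply Lemma~\ref{sat} with $\ell=1$ and $n=\nu=v+o(v)$. The matrices have the diagonal pattern and length $v^{O(1)}$. Checking all of them decides satisfiability in time
\[
2^{\gamma v/2}\cdot2^{o(v)}\cdot2^{(1-\gamma)(v+o(v))}=2^{(1-\gamma/2+o(1))v}.
\]
This holds for every $q$, contrary to SETH.

\textbf{Part (c):} Suppose there is a polynomial time algorithm. Fix a rational $\beta>0$ and sparsify a given 3-CNF formula with this $\beta$. Use Lemma~\ref{sat} with $\ell=1$, so that each matrix has $\nu$ unspecified entries, all on the diagonal. There is an integer $c$, independent of $n$, such that each sparse formula is decided in time $2^{o(v)}n^c$ whenever $\nu\le\min(n,x(n))$. Choose $n=2^{\lceil\beta v/c\rceil}$. For large $v$ we have $\nu\le2v\le\min(n,x(n))$. The total time is $2^{(2\beta+o(1))v}$, and $\beta$ was arbitrary, contrary to ETH.

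\textbf{Part (d):} Argue as in (b), taking $\ell=\lfloor v^{1/5}\rfloor$ and $n=\nu u$. Now $\nu=O(v^{4/5})$ and $\mu\le\nu$, so
\[
n^\mu\le(\nu2^\ell)^\nu=2^{v+o(v)},\qquad L=n^{O(1)}=2^{o(v)}.
\]
The total time is again $2^{(1-\gamma/2+o(1))v}$.

Finally, by Lemma~\ref{matrix}, no specified minor vanishes in any of these instances. They all therefore satisfy the promise.
\end{proof}

Taking every $e_i=1$ gives the two classical cases.

\begin{cor}
Checking partial TP and checking partial TN are co-NP-complete for the diagonal pattern. Under SETH, neither can be done in time $2^{(1-\gamma)x}L^{O(1)}$ for any $\gamma>0$, where $x$ is the number of unspecified entries.
\end{cor}

\section{Algorithms and a Dichotomy for Patterns}
\label{algs}

Carter and Johnson \cite{CJ21} observed that it suffices to test the maximal specified submatrices, which are the maximal bicliques of the pattern. Their number is known to be controlled by $\mu$; see Prisner \cite{Pri00} and, in the language of concept lattices, Albano and Chornomaz \cite{AC17}. We include the short counting argument, which shows that the exponents in Theorem~\ref{hard}(b) and (d) are attained. By transposing, we may assume there are no more rows than columns.

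\begin{theorem}
\label{upper}
An $m$-by-$n$ partial matrix with $x$ unspecified entries can be checked for partial SSR, or for partial WSR, in time $\min(2^x,2^m,m^\mu)\,L^{O(1)}$.
\end{theorem}

\begin{proof}
For a set $I$ of rows, let $J(I)$ be the set of columns specified in every row of $I$. Call $I$ \textit{irredundant} if removing any one of its rows enlarges $J(I)$. Equivalently, each row of $I$ has an unspecified entry in a column where all other rows of $I$ are specified.

An irredundant set thus has at most $\mu$ rows, each containing an unspecified entry. There are at most $\min(2^x,2^m,m^\mu+1)$ such sets. Subsets of irredundant sets are irredundant, so we can list them all, with polynomial work per set, by starting from the empty set and appending rows in increasing order. For each listed set $I$, apply Lemma~\ref{test} to the submatrix formed by the columns $J(I)$ and all rows specified throughout those columns.

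Every tested submatrix is fully specified. Conversely, suppose $M[I,J]$ is fully specified, and choose a minimal $I_0\subseteq I$ with $J(I_0)=J(I)$. Then $I_0$ is irredundant, and the submatrix tested for it contains $M[I,J]$.
\end{proof}

A class of patterns is \textit{hereditary} if it is closed under deleting rows and columns. An \textit{antidiagonal pattern} is a diagonal pattern with its columns in reverse order. When a problem is restricted to a class, the input is promised to have a pattern in that class.

\begin{theorem}
Let $\mathcal C$ be a hereditary class of patterns. Fix a polynomial-time computable signature, and consider checking either partial SSR or partial WSR on patterns in $\mathcal C$.
\begin{enumerate}
\item[(a)] If $\mathcal C$ omits some diagonal pattern and some antidiagonal pattern, the problem can be solved in polynomial time.
\item[(b)] Otherwise it is co-NP-complete. On $n$-by-$n$ inputs it can be solved in time $2^nL^{O(1)}$ but, under SETH, not in time $2^{(1-\gamma)n}L^{O(1)}$ for any $\gamma>0$.
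\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (a):} Since $\mathcal C$ is hereditary, it omits both patterns of some common order $s$. By the Erd\H{o}s--Szekeres theorem \cite{ES35}, a permutation of more than $(s-1)^2$ elements has a monotone subsequence of length $s$. A pattern with $\mu>(s-1)^2$ therefore contains one of the omitted patterns. So $\mu\le(s-1)^2$ throughout $\mathcal C$, and Theorem~\ref{upper} gives polynomial time.

\textbf{Part (b):} Membership in co-NP is as before, and the upper bound is Theorem~\ref{upper}. If $\mathcal C$ contains all diagonal patterns, apply Theorem~\ref{hard}(a) and (b). If not, it contains all antidiagonal patterns. Reversing the columns multiplies each minor of order $p$ by $(-1)^{p(p-1)/2}$. Hence the lower bounds follow from Theorem~\ref{hard} for the signature $\big((-1)^{p(p-1)/2}e_p\big)$.
\end{proof}

\end{document}
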